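\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\itr}[2]{\bm{#1}^{(#2)}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{examp}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{Short Convergence Proof for the Accelerated Proximal DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Accelerated Proximal DC (Difference of Convex functions) Algorithm (APDCA) of Tono, Takeda and Gotoh.
Their convergence theorem was proved by importing estimates for another algorithm, establishing the convergence of the nonsmooth convex term, and distinguishing three cases.
In this paper, we give a short self-contained proof which needs none of these steps.
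It selects one proximal step in each iteration and applies one inequality and one limit argument to the selected steps.
The proof covers both step size rules and every averaging weight $\eta<1$.
The original algorithm also admits $\eta=1$, where the original proof does not apply, and we show by an example in the plane that the theorem is false for this value.
\end{abstract}

\section{Introduction}
\subsection{Background}
Sparse optimization problems often combine a bound on the number of nonzero variables with convex constraints.
Gotoh et al.~\cite{GTT} expressed such a bound by a DC function, which makes the DC algorithm~\cite{PL} applicable.
Tono et al.~\cite{TTG} found a representation for which every subproblem of the Proximal DC Algorithm (PDCA) is a projection.
They then accelerated PDCA by the nonmonotone scheme of Li and Lin~\cite{LL}.

Their main convergence result, \cite[Theorem~5]{TTG}, concerns the accelerated method, APDCA, for a general composite DC problem.
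It asserts the boundedness of three sequences and the stationarity of several kinds of accumulation points.
The difficulty is that an iteration takes one or two proximal steps from different points, and the objective value may increase.

\subsection{Contributions}
We give a simpler proof of this theorem.
In each iteration we follow the step which certifies the decrease, \emph{whether or not that step produces the next iterate}.
These steps form a single sequence, from which all the assertions of the theorem can be read off.
Apart from elementary facts on convex functions, we use only the optimality condition of the proximal operator and the quadratic upper bound for a smooth function.
The gain lies in this reduction; the underlying estimates are known and are credited in Section~\ref{sec:existing}.

We also correct two points in~\cite{TTG}.
First, the averaging weight is allowed there to be any $\eta\in(0,1]$, but the proof divides by $1-\eta$.
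We prove the full theorem for $\eta<1$ and refute it for $\eta=1$.
Second, \cite[Theorem~3]{TTG} claims that the whole sequence of PDCA with backtracking converges.
Our proof shows that its accumulation points are stationary, and an example shows that they can fill a circle.
Neither example is needed for the convergence proof.

Section~\ref{sec:prelim} describes the algorithm and the earlier analyses.
Section~\ref{sec:proof} contains the entire convergence proof.
Section~\ref{sec:limits} states the two negative results, which are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem settings}
Let $\|\cdot\|$ denote the $\ell_2$-norm. The problem is
\begin{align}
\min_{\bm x\in\mathbb R^n}F(\bm x):=f(\bm x)+g_1(\bm x)-g_2(\bm x),\label{eq:problem}
\end{align}
under the hypotheses of \cite[Assumption~2]{TTG}, which are in force throughout.
\begin{assumption}\label{assump}
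\begin{enumerate}[(a)]
\item $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient for some $L>0$.
\item $g_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semicontinuous; $g_2:\mathbb R^n\to\mathbb R$ is convex, hence continuous.
\item $\inf F>-\infty$, and $F(\bm x)\to\infty$ as $\|\bm x\|\to\infty$.
\end{enumerate}
\end{assumption}
A point $\bm x^*$ is \emph{stationary} if $\bm 0\in\nabla f(\bm x^*)+\partial g_1(\bm x^*)-\partial g_2(\bm x^*)$.

\begin{examp}[constrained sparse optimization~\cite{TTG}]
The penalized form of $\min\{\phi(\bm x):\|\bm x\|_0\le k,\ \bm x\in C\}$ is \eqref{eq:problem} with $f=\phi+\rho\|\cdot\|^2$, with $g_1$ the indicator function $I_C$ of the closed convex set $C$, and with $g_2(\bm x)$ equal to $\rho$ times the sum of the $k$ largest of $x_1^2,\ldots,x_n^2$.
\end{examp}

A \emph{step from $\bm u$} picks any $\bm s\in\partial g_2(\bm u)$ and returns
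\begin{align}
\bm w=\prox_{g_1/l}\Bigl(\bm u-\frac1l\nabla f(\bm u)+\frac1l\bm s\Bigr),\label{eq:step}
\end{align}
where $\prox_g(\bm a)$ is the minimizer of $g+\frac12\|\cdot-\bm a\|^2$.
Under the \emph{fixed} rule, $l\ge L$ is a constant.
Under the \emph{backtracking} rule, $l$ starts anywhere in a given interval $[l_{\min},l_{\max}]\subset(0,\infty)$ and is multiplied by a constant $\gamma>1$ until
\begin{align}
F(\bm w)+\frac\sigma2\|\bm w-\bm u\|^2\le F(\bm u),\label{eq:bt}
\end{align}
where $\sigma\in(0,1)$.
This includes the Barzilai--Borwein initialization used in~\cite{TTG}.

PDCA obtains $\itr{x}{t+1}$ by a step from $\itr{x}{t}$.
APDCA, shown in Algorithm~\ref{alg}, first tries an extrapolated point and compares the result with the average
\begin{align*}
c^{(t)}:=\frac1{q^{(t)}}\sum_{j=1}^t\eta^{t-j}F(\itr{x}{j}),\qquad q^{(t)}:=\sum_{j=1}^t\eta^{t-j}.
\end{align*}
We write $\Omega_1$ for the set of iterations which pass the test in Algorithm~\ref{alg}, and $\Omega_2$ for the set of those which fail it.

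\begin{algorithm}[ht]
\caption{APDCA~\cite{TTG}}\label{alg}
\begin{algorithmic}
\STATE $\itr{x}{0}=\itr{x}{1}=\itr{z}{1}\in\dom\,g_1$, $\theta^{(0)}=0$, $\theta^{(1)}=1$, $\delta>0$, $\eta\in(0,1]$.
\FOR{$t=1,2,\ldots$}
\STATE $\itr{y}{t}=\itr{x}{t}+\frac{\theta^{(t-1)}}{\theta^{(t)}}(\itr{z}{t}-\itr{x}{t})+\frac{\theta^{(t-1)}-1}{\theta^{(t)}}(\itr{x}{t}-\itr{x}{t-1})$.
\STATE Obtain $\itr{z}{t+1}$ by a step from $\itr{y}{t}$.
\IF{$F(\itr{z}{t+1})+\delta\|\itr{z}{t+1}-\itr{y}{t}\|^2\le c^{(t)}$}
\STATE $\itr{x}{t+1}=\itr{z}{t+1}$.
\ELSE
\STATE Obtain $\itr{v}{t+1}$ by a step from $\itr{x}{t}$.
\STATE $\itr{x}{t+1}=\itr{z}{t+1}$ if $F(\itr{z}{t+1})\le F(\itr{v}{t+1})$, and $\itr{x}{t+1}=\itr{v}{t+1}$ otherwise.
\ENDIF
\STATE $\theta^{(t+1)}=\bigl(1+\sqrt{4(\theta^{(t)})^2+1}\bigr)/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Existing approaches to the convergence analysis}\label{sec:existing}
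\subsubsection{Case for APDCA}
Tono et al.~\cite[Appendix~A]{TTG} take boundedness, and the summability of two series indexed by $\Omega_1$ and $\Omega_2$, from the proof of \cite[Theorem~4]{LL}.
They then treat separately the cases where $\Omega_2$ is finite, $\Omega_1$ is finite, and both are infinite.
Each case refers back to their analysis of PDCA, which proves the convergence of the values of $g_1$ in order to apply a closedness result for subgradients.

\subsubsection{Case for related algorithms}
The average $c^{(t)}$ and the invariant $F(\itr{x}{t})\le c^{(t)}$ are due to Zhang and Hager~\cite{ZH}.
De Marchi~\cite[Lemmas~4.1--4.3]{DM} gives a concise treatment of them for a proximal gradient method without extrapolation.
Wen et al.~\cite[Theorem~4.1]{WCP}, who analyze another extrapolated PDCA for convex $f$, pass to the limit directly in the convex subdifferentials.
We use both ideas and prove what we need of them.

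Closest to our reduction is the work of Yao et al.~\cite{Yao}.
They modify the method of~\cite{LL} so that it chooses between $\itr{x}{t}$ and $\itr{y}{t}$ beforehand and takes a single step, whose output is the next iterate.
Yang et al.~\cite{YHL} also have one accepted step per iteration, and average a potential function instead of $F$.
These results concern algorithms other than APDCA.
Our observation is that a single-step analysis applies to APDCA without any modification.

\section{Convergence proof by a single sequence of steps}\label{sec:proof}
\subsection{Main idea}
We select the step
\begin{align}
(\itr{u}{t},\itr{w}{t}):=\begin{cases}
(\itr{y}{t},\itr{z}{t+1}),&(t\in\Omega_1),\\
(\itr{x}{t},\itr{v}{t+1}),&(t\in\Omega_2),
\end{cases}
\qquad d_t:=\|\itr{w}{t}-\itr{u}{t}\|.\label{eq:pair}
\end{align}
The algorithm may discard $\itr{w}{t}$, but it always ensures $F(\itr{x}{t+1})\le F(\itr{w}{t})$, and this will be enough.

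Any step~\eqref{eq:step} satisfies, for all $\bm p\in\mathbb R^n$,
\begin{align}
g_1(\bm p)&\ge g_1(\bm w)+\langle\bm s-\nabla f(\bm u)+l(\bm u-\bm w),\,\bm p-\bm w\rangle,\label{eq:g1}\\
g_2(\bm p)&\ge g_2(\bm u)+\langle\bm s,\,\bm p-\bm u\rangle.\label{eq:g2}
\end{align}
These are the optimality condition for $\bm w$ and the definition of $\bm s$.
They yield both descent and, in the limit, stationarity.
For descent, add \eqref{eq:g1} at $\bm p=\bm u$, \eqref{eq:g2} at $\bm p=\bm w$, and the bound
$f(\bm u)+\langle\nabla f(\bm u),\bm w-\bm u\rangle+\frac L2\|\bm w-\bm u\|^2\ge f(\bm w)$.
This gives
\begin{align}
F(\bm w)+\Bigl(l-\frac L2\Bigr)\|\bm w-\bm u\|^2\le F(\bm u).\label{eq:descent}
\end{align}
Hence backtracking stops with $l\le\max\{l_{\max},\gamma(L+\sigma)/2\}$.
Under either rule, therefore, the parameters $l$ are bounded, and every step satisfies $F(\bm w)+\kappa\|\bm w-\bm u\|^2\le F(\bm u)$ with $\kappa:=\min\{\delta,\sigma/2,L/2\}$.

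\subsection{Convergence of APDCA}
\begin{thm}[{\cite[Theorem~5]{TTG}}]\label{thm:main}
For Algorithm~\ref{alg} with either step size rule, $\{\itr{x}{t}\}$, $\{\itr{v}{t+1}\}_{t\in\Omega_2}$ and $\{\itr{y}{t}\}_{t\in\Omega_1}$ are bounded.
For $\eta<1$, the following also hold.
\begin{enumerate}
\item When one of $\Omega_1$, $\Omega_2$ is finite, all accumulation points of $\{\itr{x}{t}\}$ are stationary.
\item When both are infinite, all accumulation points of $\{\itr{x}{t+1}\}_{t\in\Omega_1}$, $\{\itr{y}{t}\}_{t\in\Omega_1}$, $\{\itr{v}{t+1}\}_{t\in\Omega_2}$ and $\{\itr{x}{t}\}_{t\in\Omega_2}$ are stationary.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $F(\itr{x}{t})\le c^{(t)}$, as is true for $t=1$. Then
\begin{align}
F(\itr{x}{t+1})\le F(\itr{w}{t})\le c^{(t)}-\kappa d_t^2,\label{eq:key}
\end{align}
by the test if $t\in\Omega_1$, and by descent from $\itr{x}{t}$ if $t\in\Omega_2$.
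The new average is the convex combination
\begin{align*}
c^{(t+1)}=\Bigl(1-\frac1{q^{(t+1)}}\Bigr)c^{(t)}+\frac1{q^{(t+1)}}F(\itr{x}{t+1}),
\end{align*}
so $F(\itr{x}{t+1})\le c^{(t+1)}\le c^{(t)}$.
By induction, \eqref{eq:key} holds for all $t$, and $c^{(t)}$ decreases to a limit, which is at least $\inf F$.
By \eqref{eq:key}, $\itr{x}{t}$ and $\itr{w}{t}$ lie in the bounded set $\{F\le c^{(1)}\}$, and $\kappa d_t^2\le c^{(1)}-\inf F$.
Thus $\{\itr{u}{t}\}$ is bounded too, which proves the first assertion.

Now let $\eta<1$. Since $q^{(t+1)}\le1/(1-\eta)$,
\begin{align}
\kappa d_t^2\le c^{(t)}-F(\itr{x}{t+1})=q^{(t+1)}\bigl(c^{(t)}-c^{(t+1)}\bigr)\to0.\label{eq:zero}
\end{align}
Up to finitely many terms, each sequence in items 1 and 2 is a subsequence of $\{\itr{u}{t}\}$ or of $\{\itr{w}{t}\}$, because $\itr{x}{t+1}=\itr{w}{t}$ on $\Omega_1$ and $\itr{x}{t}=\itr{u}{t}$ on $\Omega_2$.
By \eqref{eq:zero}, any of its accumulation points $\bm x^*$ is therefore the common limit of $\itr{u}{t}$ and $\itr{w}{t}$ along some subsequence.

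The subgradients used in the steps~\eqref{eq:pair} are bounded, since $g_2$ is continuous and \eqref{eq:g2} gives $\|\bm s\|\le g_2(\bm u+\bm s/\|\bm s\|)-g_2(\bm u)$ for $\bm s\ne\bm0$.
Refine the subsequence so that they converge to some $\bm s^*$.
As $l$ is bounded and $g_1$ is lower semicontinuous, lower limits in \eqref{eq:g1} and \eqref{eq:g2}, with $\bm p$ fixed, give
\begin{align*}
g_1(\bm p)&\ge g_1(\bm x^*)+\langle\bm s^*-\nabla f(\bm x^*),\bm p-\bm x^*\rangle,\\
g_2(\bm p)&\ge g_2(\bm x^*)+\langle\bm s^*,\bm p-\bm x^*\rangle.
\end{align*}
That is, $\bm s^*-\nabla f(\bm x^*)\in\partial g_1(\bm x^*)$ and $\bm s^*\in\partial g_2(\bm x^*)$, so $\bm x^*$ is stationary.
\end{proof}

\begin{rem}[PDCA]\label{rem:pdca}
For $t\in\Omega_2$, the proof uses only that $\itr{v}{t+1}$ comes from a step from $\itr{x}{t}$ and that $F(\itr{x}{t+1})\le F(\itr{v}{t+1})$.
It thus applies to PDCA started in $\dom\,g_1$: put every $t$ in $\Omega_2$, set $\itr{v}{t+1}=\itr{x}{t+1}$, and take any $\eta<1$.
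Under either step size rule, the PDCA iterates are bounded, their successive differences tend to zero, and all their accumulation points are stationary.
\end{rem}

\section{Limits of the convergence results}\label{sec:limits}
For $\eta=1$ we have $q^{(t+1)}=t+1$, and the inequality in \eqref{eq:zero} gives $\sum_td_t^2/(t+1)<\infty$.
Hence $d_t\to0$ along a subsequence, and the same limit argument shows that \emph{some} accumulation point of $\{\itr{u}{t}\}$ is stationary.
Zhang and Hager~\cite{ZH} likewise obtain only a subsequential conclusion for smooth problems when $\eta=1$.
For APDCA, the full conclusion does fail.

\begin{proposition}\label{prop:eta}
There is a problem in $\mathbb R^2$ satisfying Assumption~\ref{assump} on which, for $\eta=1$ and every $\delta>0$, some choice of subgradients makes Algorithm~\ref{alg} with a fixed $l>L$ violate item~2 of Theorem~\ref{thm:main}.
\end{proposition}
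The construction is given in Appendix~\ref{app:eta}.

The proof of \cite[Theorem~3]{TTG} infers the convergence of the PDCA iterates from their boundedness and their vanishing successive differences.
The next result shows that Remark~\ref{rem:pdca} cannot be strengthened in this way.

\begin{proposition}\label{prop:spiral}
There is a problem in $\mathbb R^3$ satisfying Assumption~\ref{assump} on which a run of PDCA, with backtracking and the Barzilai--Borwein initialization, has a circle of accumulation points.
\end{proposition}
The construction is given in Appendix~\ref{app:spiral}.
It adapts the familiar idea of a slow spiral, used for descent methods in~\cite{AMA} and for alternating projections in~\cite{BN}.

\section{Conclusions}
We have derived the convergence theorem for APDCA from the single inequality~\eqref{eq:key}, by following the step that certifies the decrease instead of the step that the algorithm keeps.
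The argument covers PDCA as well, and it never uses the formula for $\itr{y}{t}$, so it holds for any extrapolation rule.
Under Assumption~\ref{assump}, the condition $\eta<1$ cannot be dropped, and the PDCA iterates need not converge.
Both examples concern the general problem~\eqref{eq:problem}; we have not determined whether such behavior can occur for the sparse problems of~\cite{TTG}.

\appendix
\section{Proofs of Propositions}
\subsection{Proof of Proposition~\ref{prop:eta}}\label{app:eta}
The iterates will rest for long periods on one side of a valley and occasionally cross it.
A second coordinate lowers the resting level slightly after each crossing, which lets the next crossing pass the test.

\paragraph{The problem.}
Let $h:\mathbb R\to\mathbb R$ be the convex function which vanishes on $(-\infty,0]$ and has slope $2^k$ on $[2^k,2^{k+1}]$ for each $k\in\mathbb Z$.
Write $a_+=\max\{a,0\}$ and $C=[-7,7]\times[0,\infty)$.
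Take $f=0$, $L=1/2$, $l=1$, and
\begin{align*}
g_1(\xi,\omega)&=7(|\xi|-2)_++2h(\omega)+I_C(\xi,\omega),\\
g_2(\xi,\omega)&=2|\xi|+5(|\xi|-7)_++h(\omega).
\end{align*}
On $C$ we have $F=G(\xi)+h(\omega)$, where $G(\xi)=7(|\xi|-2)_+-2|\xi|$ is even and $-4\le G\le G(7)=21$.
Thus Assumption~\ref{assump} holds.

If $\bm w\in\partial g_2(\bm u)$ and $\bm u\in\partial g_1(\bm w)$, then the step from $\bm u$ with $\bm s=\bm w$ returns $\bm w$.
The following moves are therefore available, independently in the two coordinates:
\begin{itemize}
\item for $\xi$: from $7$ to any point of $[2,7]$, from any point of $[0,7]$ to $2$, from any point of $[7,\infty)$ to $7$, and the mirror images of these moves;
\item for $\omega$: from any point of $[r,2r]$ to $r$, whenever $r\in2^{\mathbb Z}$.
\end{itemize}

\paragraph{Resting.}
Let $\bm p=(\pm7,r)$ with $r\in2^{\mathbb Z}$.
We say that the run \emph{rests} at $\bm p$ at time $t$ if $\itr{x}{t}=\itr{y}{t}=\bm p$. Its \emph{surplus} is then
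\begin{align*}
B:=\sum_{j=1}^t\bigl(F(\itr{x}{j})-F(\bm p)\bigr)=t\bigl(c^{(t)}-F(\bm p)\bigr).
\end{align*}
By letting all steps return $\bm p$, we can prolong a rest as long as we wish without changing $B$.
Start from $\itr{x}{1}=(7,16)$ and let the steps of the first iteration return $(7,8)$.
Since $\theta^{(1)}=1$, the run rests at $(7,8)$ at time $2$, with surplus $h(16)-h(8)=64$.

\paragraph{Crossing.}
We show how to pass from a rest at $\bm p=(7,r)$ with $B\ge50$ to a rest at $\bm p'=(-7,r/2)$ with surplus at least $50$.
Put $\beta_t=(\theta^{(t-1)}-1)/\theta^{(t)}$.
Since $\frac12\le\theta^{(t)}-\theta^{(t-1)}\le1$, we have $\beta_t\to1$.
Rest until a large time $t$, so that
\begin{align*}
a:=5/\beta_{t+2}-2\quad\text{and}\quad b:=a+\beta_{t+1}(a-7)
\end{align*}
are close to their limits $3$ and $-1$.
Then make the following moves, where $\itr{v}{j+1}$ is used only if the test fails.
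\begin{align*}
\begin{array}{c|c|c|c|c}
j&\itr{y}{j}&\itr{z}{j+1}&\itr{v}{j+1}&\itr{x}{j+1}\\\hline
t&(7,r)&(a,r)&(a,r)&(a,r)\\
t+1&(b,r)&(-2,r)&(2,r)&(-2,r)\\
t+2&(-7,r)&(-7,r)&\text{unused}&(-7,r)\\
t+3&(-7-5\beta_{t+3},\,r)&(-7,r)&\bm p'&\bm p'\\
t+4&\bigl(-7,\,\frac r2(1+1/\theta^{(t+4)})\bigr)&\bm p'&\bm p'&\bm p'
\end{array}
\end{align*}
The column $\itr{y}{j}$ follows from the extrapolation formula, and all the moves are in the list above.
It remains to check the last column.
In rows $t$, $t+1$ and $t+4$ we have $F(\itr{z}{j+1})=F(\itr{v}{j+1})$, so $\itr{x}{j+1}=\itr{z}{j+1}$ whatever the outcome of the test.
The values $F(\itr{x}{t+1})$ and $F(\itr{x}{t+2})$ lie in $[F(\bm p)-25,F(\bm p)]$.
Hence $(t+2)(c^{(t+2)}-F(\bm p))\ge B-50\ge0$, and the test is passed in row $t+2$.
In row $t+3$ it fails for large $t$, because
\begin{align*}
c^{(t+3)}-F(\bm p)\le\frac B{t+3}<25\delta\beta_{t+3}^2.
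\end{align*}
The algorithm then selects $\bm p'$, as $F(\bm p')=F(\bm p)-r^2/4$.
At time $t+5$ the run rests at $\bm p'$ with surplus at least $B-50+(t+3)r^2/4$, which exceeds $50$ for large $t$.

\paragraph{Accumulation points.}
By symmetry, crossings can be repeated forever in alternating directions, with $r\to0$.
Each has $t+2\in\Omega_1$ and $t+3\in\Omega_2$, so both sets are infinite.
Along the crossings which start at $\xi=7$, we have $\itr{y}{t+1}\to(-1,0)$ and $\itr{x}{t+1}\to(3,0)$.
Neither limit is stationary, since the $\xi$-derivatives of $(g_1,g_2)$ there are $(0,-2)$ and $(7,2)$.
Infinitely many of these indices $t+1$ lie in $\Omega_1$, or infinitely many lie in $\Omega_2$.
Either alternative contradicts item~2.

\hfill (End of Proof of Proposition~\ref{prop:eta})

\subsection{Proof of Proposition~\ref{prop:spiral}}\label{app:spiral}
For real $t\ge3$, let $\bm p_t=(\cos\log t,\ \sin\log t,\ 1/\log t)$.
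This curve has speed at most $\sqrt2/t$, so for integers $t\ge3$,
\begin{align*}
h_t:=\frac12\sum_{i\ge t}\|\bm p_{i+1}-\bm p_i\|^2\le\frac1{t-1}.
\end{align*}
We claim that, for a sufficiently large integer $T$ and all integers $j,t\ge T$,
\begin{align}
\tfrac12\|\bm p_t-\bm p_j\|^2+h_j\ge h_t.\label{eq:interp}
\end{align}
This is clear for $j\le t$, and equality holds for $j=t$ and $j=t+1$.
Since $\log3<\pi/2$, any two velocities of the curve on $[t,3t]$ have a nonnegative inner product, and so do any two increments.
For $t<j\le3t$, expanding the square thus gives
\begin{align*}
\|\bm p_j-\bm p_t\|^2\ge\sum_{i=t}^{j-1}\|\bm p_{i+1}-\bm p_i\|^2=2(h_t-h_j).
\end{align*}
For $j>3t$, the third coordinates differ by at least $(\log3t)^{-2}$, and $\frac12(\log3t)^{-4}\ge1/(t-1)$ for large $t$.
This proves \eqref{eq:interp}.

Now take $f=\frac12\|\cdot\|^2$, $g_1=0$ and
\begin{align*}
g_2(\bm x)=\sup_{j\ge T}\bigl\{\langle\bm p_j,\bm x\rangle-\tfrac12\|\bm p_j\|^2-h_j\bigr\},
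\end{align*}
so that $F(\bm x)=\inf_{j\ge T}\{\frac12\|\bm x-\bm p_j\|^2+h_j\}$.
Assumption~\ref{assump} holds because $\{\bm p_j\}$ is bounded and $h_j\ge0$.
By \eqref{eq:interp} and its equality cases, $F(\bm p_t)=h_t$ and $\bm p_{t+1}\in\partial g_2(\bm p_t)$.
With this subgradient and $l=1$, the step from $\bm p_t$ returns $\bm p_{t+1}$.
It lowers $F$ by exactly $\frac12\|\bm p_{t+1}-\bm p_t\|^2$, and so satisfies \eqref{eq:bt}.
Since $\nabla f$ is the identity, every Barzilai--Borwein quotient equals $1$.
Thus, with $1\in[l_{\min},l_{\max}]$ and first trial value $l=1$, PDCA generates $\bm p_T,\bm p_{T+1},\ldots$.
The angles $\log t$ tend to infinity with vanishing increments, so every point $(\cos\alpha,\sin\alpha,0)$ is an accumulation point.

\hfill (End of Proof of Proposition~\ref{prop:spiral})

\end{document}
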